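\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Inexact Krasnoselskii-Mann algorithms without error accumulation in superreflexive Banach spaces, with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Convergence theorems for inexact Krasnoselskii-Mann algorithms, inertial or not, usually assume summable errors, because the errors accumulate. We show that accumulation can be avoided altogether, and we determine the spaces in which this is possible. A Banach space is superreflexive if and only if, for every $\varepsilon>0$, some method with a fixed number of evaluations makes the mean computed residual at most the mean error plus $\varepsilon$, for all nonexpansive self-maps of the unit ball and all errors. In uniformly convex and uniformly smooth spaces we give an explicit inertial algorithm with long memory that satisfies a bound of the same kind at every iteration, on bounded or unbounded domains. It tolerates errors as large as any fixed fraction less than one of the computed residual. Errors of constant size $\delta$ lead to a residual $O(\delta)$, with no logarithmic factor. In $L^p$, $1<p<\infty$, the number of evaluations is quasi-polynomial in the accuracy and independent of the dimension. We also obtain strong convergence under relative errors, and apply the results to proximal point and forward-backward algorithms for accretive operators.

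\textbf{Key words}: Nonexpansive operator; inexact Krasnoselskii-Mann iteration; inertia; relative error; superreflexive Banach space.

\textbf{AMS Subject Classification}: 47H09; 47H06; 47J26; 46B20.

\section{Introduction}

In this paper $X$ is a real Banach space with dual $X^*$, and $C\subseteq X$ is nonempty, closed and convex. We look for a point of $\Fix(T)=\{x\in C:Tx=x\}$, where $T:C\to C$ is nonexpansive. The operator is available only inexactly: its evaluation at $z^k$ returns $Tz^k+e^k$, with an unknown error $e^k\in X$. What an algorithm sees is therefore the \emph{computed residual}
\begin{equation}\label{residual}
g^k=z^k-Tz^k-e^k .
\end{equation}

The Krasnoselskii-Mann (KM) iteration is stable under summable errors \cite{Combettes,KimXu}. Its inertial version was studied in \cite{Mainge,BCH}. Cui, Yang, Tang and Zhu \cite{Cui} combined inertia and errors in the scheme
\begin{equation}\label{ikm}
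\mu^k=z^k+\alpha_k(z^k-z^{k-1}),\qquad z^{k+1}=\mu^k+\lambda_k(T\mu^k+e^k-\mu^k).
\end{equation}
In Hilbert space they proved weak convergence and the rate $O(N^{-1/2})$ for the best of $N$ residuals, assuming summable errors and bounded iterates. Cortild and Peypouquet \cite{CP} removed the boundedness assumption.

Errors due to rounding or to an inner solver are seldom summable. A more realistic condition is
\begin{equation}\label{errors}
\|e^k\|\le\sigma\|g^k\|+\delta,\qquad 0\le\sigma<1,\quad\delta\ge0 .
\end{equation}
For $\sigma=0$ and constant relaxation, the estimate of Bravo, Cominetti and Pavez-Sign\'e \cite{BCP} for the KM iteration in Banach spaces is of order $N^{-1/2}+\delta\sqrt N$. In Hilbert space, Yang et al.\ \cite{Yang} recently obtained the order $N^{-1}+\delta\log N$ with two inertial steps. In both bounds the error is multiplied by a factor that grows with the length of the run. For relative errors in strongly monotone equations, the tolerances obtained by Vasin et al.\ \cite{Vasin} tend to zero as the condition number grows.

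For (\ref{ikm}) this accumulation is real. Let $Tz=e^{i\varphi}z$ on $\mathbb C=\mathbb R^2$, with $\varphi>0$ small, and let $e^k=(1-\cos\varphi)\mu^k$. The error is only $\tan(\varphi/2)$ times as large as the computed residual, yet $z^{k+1}=(1+i\lambda_k\sin\varphi)\mu^k$. If $z^{-1}=z^0\ne0$, induction gives $|z^{k+1}|\ge|\mu^k|\ge|z^k|$ for all $\alpha_k\ge0$ and all real $\lambda_k$. An arbitrarily small relative error thus prevents any progress.

Our aim is to decide when a better algorithm can avoid accumulation completely. The best conceivable estimate is
\begin{equation}\label{ideal}
\frac1N\sum_{k=0}^{N-1}\|g^k\|\le\frac1N\sum_{k=0}^{N-1}\|e^k\|+\varepsilon ,
\end{equation}
since $g^k=-e^k$ when $T$ is the identity. Theorem \ref{characterization} shows that (\ref{ideal}) can be guaranteed on bounded domains, with $N$ independent of $T$ and of the errors, exactly when $X$ is superreflexive. The norm in which $T$ is nonexpansive need be neither smooth nor strictly convex. If it is uniformly convex and uniformly smooth, Theorem \ref{main} gives an explicit inertial KM algorithm that amplifies the errors by a factor as close to one as we wish, on any domain. Theorems \ref{relative} and \ref{strong} deduce rates and strong convergence under (\ref{errors}), for every $\sigma<1$.

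Several ideas are borrowed. Anchoring is due to Halpern \cite{Halpern}, and anchors with geometric weights occur in the recursive regularization of Allen-Zhu \cite{AZ}. The control of dyadic increments by uniform convexity follows Pisier \cite{Pisier}. Running online learners at the nodes of a tree, and comparing adjacent levels, comes from work on swap regret \cite{DDFG,PR}. The link between online learning and the geometry of $X$ is due to Sridharan and Tewari \cite{ST}. The new observation is that if the iterates are joined through centres on many time scales, then $T$ cannot lengthen the resulting network, while with slowly varying weights a nearly optimal network can be built online.

Section 2 collects the tools from Banach space geometry. Section 3 contains the algorithms and the main theorems. Section 4 treats accretive inclusions, and Section 5 concludes.

\section{Preliminaries}

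We write $\langle x,\ell\rangle$ for the value of $\ell\in X^*$ at $x\in X$. The modulus of convexity of $X$ is
\[
\delta_X(s)=\inf\{1-\tfrac12\|x+y\|:\|x\|=\|y\|=1,\ \|x-y\|\ge s\}.
\]

\begin{definition}
$X$ is \emph{uniformly convex} if $\delta_X(s)>0$ for $s\in(0,1]$, and \emph{uniformly smooth} if $X^*$ is uniformly convex. It has \emph{moduli of power type} if $\delta_X(s)$ and $\delta_{X^*}(s)$ are bounded below on $(0,1]$ by a positive multiple of a power of $s$. It is \emph{superreflexive} if it has an equivalent uniformly convex norm.
\end{definition}

Hilbert spaces, $L^p$ and the Schatten classes $S_p$, $1<p<\infty$, have moduli of power type, with constants independent of the dimension.

Let $X$ be uniformly convex and uniformly smooth. The duality map $J:X\to X^*$ is the derivative of $\frac12\|\cdot\|^2$. It is monotone, it satisfies $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and its inverse is the duality map of $X^*$.

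\begin{definition}
An operator $A:X\to2^X$ is \emph{accretive} if $\langle u-v,J(x-y)\rangle\ge0$ for $u\in Ax$ and $v\in Ay$. It is \emph{m-accretive} if, in addition, $I+\rho A$ is onto for all $\rho>0$. In that case the resolvent $R_{\rho A}=(I+\rho A)^{-1}$ is nonexpansive on $X$.
\end{definition}

If $T$ is nonexpansive, then $I-T$ is accretive and $2$-Lipschitz. The following inequalities are of a familiar type \cite{XuRoach}. For $s\in(0,1]$ put
\[
\tau(s)=\min\{s^2/4,\ 2\delta_X(s/2),\ 2\delta_{X^*}(s/2)\},\qquad\kappa(s)=1+8/\tau(s),
\]
and let $\Delta(y,x)=\|y\|^2-\|x\|^2-2\langle y-x,Jx\rangle\ge0$.

\begin{lemma}\label{geometry}
Let $X$ be uniformly convex and uniformly smooth. For $x,y\in X$ and $s\in(0,1]$,
\begin{align}
\|x-y\|^2&\le s^2(\|x\|^2+\|y\|^2)+\kappa(s)\Delta(y,x),\label{convex}\\
\|Jx-Jy\|&\le s\|x\|+\kappa(s)\|x-y\|.\label{smooth}
\end{align}
\end{lemma}

\begin{proof}
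Let $m=\max\{\|x\|,\|y\|\}$. We show that
\begin{equation}\label{convex2}
\|x-y\|^2\le s^2m^2+4\Delta(y,x)/\tau(s),
\end{equation}
which implies (\ref{convex}). We may assume $m=1$ and $\|x-y\|\ge s$, and it suffices to prove $\Delta(y,x)\ge\tau(s)$. This is clear if $|\|x\|-\|y\||\ge s/2$, because $\Delta(y,x)\ge(\|x\|-\|y\|)^2$. Otherwise $\|x\|\|y\|\ge1/2$, and the normalized vectors satisfy $\|\hat x-\hat y\|\ge s/2$. Then $1+\langle\hat y,J\hat x\rangle\le\|\hat x+\hat y\|\le2-2\delta_X(s/2)$, so
\[
\Delta(y,x)\ge2\|x\|\|y\|(1-\langle\hat y,J\hat x\rangle)\ge2\delta_X(s/2).
\]
Now apply (\ref{convex2}) in $X^*$. Since $\Delta(Jx,Jy)=\Delta(y,x)\le\Delta(y,x)+\Delta(x,y)=2\langle x-y,Jx-Jy\rangle$, the number $t=\|Jx-Jy\|$ satisfies $t^2\le s^2m^2+8t\|x-y\|/\tau(s)$. Hence $t\le sm+8\|x-y\|/\tau(s)$, and $m\le\|x\|+\|x-y\|$ gives (\ref{smooth}).
\end{proof}

\begin{lemma}[Browder \cite{Browder}]\label{demi}
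Let $X$ be uniformly convex and $T:C\to C$ nonexpansive. If $x^k\in C$ converges weakly to $x$ and $\|x^k-Tx^k\|\to0$, then $x\in\Fix(T)$.
\end{lemma}

\begin{lemma}\label{super}
\emph{(i) (Pisier \cite{Pisier})} If $X$ is superreflexive, there are $q\ge2$ and an equivalent norm $\|\cdot\|_0$ such that
\[
\|\tfrac12(x+y)\|_0^q+\|x-y\|^q\le\tfrac12\|x\|_0^q+\tfrac12\|y\|_0^q\qquad(x,y\in X).
\]
\emph{(ii) (James \cite{James})} If $X$ is not superreflexive, there is $\vartheta>0$ with the following property. For every $N$ there are $p_0\in X$ and vectors $d_k=d_k(s_0,\dots,s_{k-1})$, $0\le k<N$, indexed by signs $s_i=\pm1$, such that $\|d_k\|\ge\vartheta$ and $\|p_0+\sum_ks_kd_k\|\le1$ for all choices of signs.
\end{lemma}

The last lemma is a known fact of online convex optimization, see \cite{ST}. We include the usual proof.

\begin{lemma}\label{online}
Let $X$ be superreflexive. There are $K_X>0$ and $q\ge2$ such that, whenever $\diam C\le1$ and $n\ge1$, some rule chooses $a^t\in C$ as a function of $h_1,\dots,h_{t-1}$ and guarantees
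\[
\frac1n\sum_{t=1}^nh_t(a^t)\le\inf_{b\in C}\frac1n\sum_{t=1}^nh_t(b)+K_Xn^{-1/q}
\]
for all convex $2$-Lipschitz functions $h_1,\dots,h_n:C\to\mathbb R$.
\end{lemma}

\begin{proof}
Fix $x_0\in C$ and let $\Psi=\|\cdot-x_0\|_0^q$. On $C$ we have $0\le\Psi\le K_0$, where $K_0$ depends only on $X$. Put $\zeta=n^{1-1/q}$. By reflexivity, $H_t=\zeta\Psi+\sum_{i<t}h_i$ has a minimizer $a^t$ on $C$. Lemma \ref{super}(i) gives
\[
2\zeta\|a^{t+1}-a^t\|^q\le H_t(a^{t+1})-H_t(a^t)\le h_t(a^t)-h_t(a^{t+1})\le2\|a^{t+1}-a^t\|.
\]
Thus $\|a^{t+1}-a^t\|\le n^{-1/q}$, and $h_t(a^t)-2n^{-1/q}\le h_t(a^{t+1})\le\min H_{t+1}-\min H_t$. Summation proves the claim with $K_X=K_0+2$.
\end{proof}

\section{An inexact inertial Krasnoselskii-Mann algorithm with long memory}

Until Theorem \ref{characterization}, $X$ is uniformly convex and uniformly smooth. The algorithm keeps one anchor for each dyadic time scale. For $j\ge0$ and $t\ge1$, let
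\[
m_{j,t}=\argmin_{c\in C}\sum_{(t-1)2^j<i\le t2^j}\|z^i-c\|^2
\]
be the centre of the $t$-th block of $2^j$ iterates, and let $m_{j,0}=z^0$. Given $z^0\in C$, the algorithm is
\begin{equation}\label{algorithm}
\left\{
\begin{aligned}
\mu_j^k&=m_{j,\lfloor k/2^j\rfloor}\qquad(j\ge0),\\
z^{k+1}&=\argmin_{z\in C}\Big\{\lambda\langle z,Jg^k\rangle+\frac12\sum_{j\ge0}\alpha_j\|z-\mu_j^k\|^2\Big\}.
\end{aligned}
\right.
\end{equation}
The minimizers exist and are unique. All anchors with $2^j>k$ equal $z^0$, so the sum has $O(\log k)$ distinct terms. Each step uses one inexact evaluation of $T$, and the iterates stay in $C$ whatever the errors are.

The weights are determined by integers $M_n\ge4$. With $L_0=0$ and $L_{n+1}=L_n+M_n$, we set
\[
\alpha_j=\frac{2^{-n-1}}{M_n}\quad\text{for }j\in I_n=\{L_n,\dots,L_{n+1}-1\},
\]
so that $\sum_j\alpha_j=1$.

If $C=X$ is a Hilbert space, (\ref{algorithm}) reads $z^{k+1}=\mu^k+\lambda(Tz^k+e^k-z^k)$, where $\mu^k=\sum_j\alpha_j\mu_j^k$ is a convex combination of $z^0,\dots,z^k$. Equivalently, $\mu^k=z^k+\sum_{i=1}^k\alpha_{k,i}(z^i-z^{i-1})$ with $\alpha_{k,i}\in[-1,0]$. The inertia is therefore negative and has long memory.

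To state the result, define
\[
\omega(M)=\inf_{s,t\in(0,1]}\Big\{8s+512\,\kappa(s)\sqrt{2t^2+\kappa(t)/M}\Big\}.
\]
Choosing first $s$ and then $t$ shows that $\omega(M)\to0$ as $M\to\infty$. For a sequence $u$ in $X$ or $X^*$, write $|u|_N=(\frac1N\sum_{k=0}^{N-1}\|u^k\|^2)^{1/2}$.

\begin{theorem}\label{main}
Let $X$ be uniformly convex and uniformly smooth, let $T:C\to C$ be nonexpansive with $\Fix(T)\ne\varnothing$, and let $\varepsilon\in(0,1)$. Let $\{z^k\}$ be generated by (\ref{algorithm}) with arbitrary errors $e^k$. Assume that

\noindent\emph{(a)} $\sum_{n\ge0}\omega(M_n)\le\varepsilon/16$;

\noindent\emph{(b)} $0<\lambda\le\varepsilon/1024$.

\noindent Put $D=\dist(z^0,\Fix(T))$, $\kappa_0=\kappa(\varepsilon/16)$ and
\[
r_N=\frac{3\kappa_0}{\lambda}\sum_{j\ge L}\alpha_j,\qquad L=\max\{1,\lceil\log_2N\rceil\}.
\]
Then, for every $N\ge1$:

\noindent\emph{(i)} $(1-\varepsilon)|g|_N\le|e|_N+r_ND$.

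\noindent\emph{(ii)} $(1-\varepsilon)|z-z^0|_N\le6\kappa_0(D+|e|_N/r_N)$.

\noindent Moreover:

\noindent\emph{(iii)} $r_N\to0$. If $X$ has moduli of power type, the $M_n$ can be chosen so that
\[
r_N\le K_1\exp(-K_2(\log N)^\nu),
\]
where $\nu>0$ depends only on the moduli, and $K_1,K_2>0$ only on the moduli, $\varepsilon$ and $\lambda$.
\end{theorem}

\begin{proof}
Translate so that $z^0=0$, and put $\eta=\varepsilon/16$ and $\beta=\sum_{j\ge L}\alpha_j$. Suppose first that $N=2^L$. Sequences are indexed by $k=0,\dots,N-1$, and maps act on them termwise. We write $|u|=|u|_N$ and $[u,\xi]=\frac1N\sum_k\langle u^k,\xi^k\rangle$. Let $S$ be the shift $(Su)^k=u^{k-1}$, $(Su)^0=0$. Call $u$ \emph{$j$-constant} if $u^k$ depends only on $\lfloor k/2^j\rfloor$.

Let $w^k=z^{k+1}$. The anchor $\mu_j^k$ is the centre of the last completed block. We compare it with the centre of the block that contains $w^k$, which the algorithm does not yet know. Define
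\[
c_j^k=m_{j,\lfloor k/2^j\rfloor+1}\quad(j<L),\qquad c_j^k=0\quad(j\ge L).
\]
Then $c_j$ is $j$-constant, $c_0=w$ and $\mu_j=S^{2^j}c_j$. The optimality condition for the centres gives
\begin{equation}\label{centre}
[c_j-u,J(w-c_j)]\ge0\quad\text{if $j<L$ and $u$ is $j$-constant with values in $C$.}
\end{equation}
By minimality, the numbers $v_j=|w-c_j|$ are nondecreasing. They equal $|w|$ for $j\ge L$. Put
\[
\xi=\sum_j\alpha_jJ(w-c_j),\qquad\hat\xi=\sum_j\alpha_jJ(w-\mu_j),\qquad Q=\lambda|g|+|\xi-\hat\xi|.
\]
For every $C$-valued sequence $u$, the optimality condition for $z^{k+1}$ gives
\begin{equation}\label{optimal}
[w-u,\hat\xi+\lambda Jg]\le0,\qquad\text{and hence}\qquad[w-u,\xi]\le Q|w-u|.
\end{equation}

\emph{Step 1: bounds on each scale.} By (\ref{centre}) with $u=0$, we have $[w,J(w-c_j)]\ge v_j^2$ for $j<L$. For $j\ge L$ this is an equality. Taking $u=0$ in (\ref{optimal}) yields $\sum_i\alpha_iv_i^2\le Q|w|$. In particular,
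\begin{equation}\label{top}
\beta|w|\le Q .
\end{equation}
We claim that
\begin{equation}\label{partial}
\sum_{i\le j}\alpha_iv_i^2\le2Qv_j\qquad(j\ge0).
\end{equation}
For $j\ge L$ this has just been proved. For $j<L$, let $\bar w$ be the $j$-constant sequence of arithmetic block averages of $w$. It is $C$-valued, and $|\bar w-c_j|\le v_j$ by convexity, so $|w-\bar w|\le2v_j$. If $i\le j$, then (\ref{centre}) gives $[w-\bar w,J(w-c_i)]\ge v_i^2$. If $i>j$, then $J(\bar w-c_i)$ is $j$-constant, while $w-\bar w$ sums to zero on each block. By the monotonicity of $J$,
\[
[w-\bar w,J(w-c_i)]=[w-\bar w,J(w-c_i)-J(\bar w-c_i)]\ge0 .
\]
Now (\ref{optimal}) with $u=\bar w$ proves (\ref{partial}).

Taking $j=L_{n+1}$ in (\ref{partial}) gives $2^{-n-1}v_{L_n}^2\le2Qv_{L_{n+1}}$. Therefore the finite number $Y=\sup_n2^{-n}v_{L_n}$ satisfies $Y^2\le8QY$, and
\begin{equation}\label{scale}
v_{L_n}\le2^{n+3}Q\qquad(n\ge0).
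\end{equation}

\emph{Step 2: anchors are close to centres on most scales.} Let $u$ be $i$-constant, with $j\le i<L$. Then $u-S^{2^j}u$ vanishes outside the first $2^j$ places of each block of length $2^i$. In those places it equals the difference between the values of $u$ on that block and on the preceding one, the latter being zero for the first block. Thus
\begin{equation}\label{shift}
|u-S^{2^j}u|\le2\cdot2^{(j-i)/2}|u| .
\end{equation}
Write $c_{L_n}=\sum_{t\ge n}(c_{L_t}-c_{L_{t+1}})$. The term with index $t$ is $L_t$-constant, vanishes if $L_t\ge L$, and has norm at most $2v_{L_{t+1}}\le2^{t+5}Q$. Since $L_t-L_n\ge4(t-n)$, (\ref{shift}) gives
\begin{equation}\label{tail}
|c_{L_n}-S^{2^j}c_{L_n}|\le2^{n+7}\,2^{(j-L_n)/2}Q\qquad(j\le L_n).
\end{equation}
The case $n=j=0$ is
\begin{equation}\label{step}
|w-Sw|\le128\,Q .
\end{equation}

Next let $d_i=|c_i-c_{i+1}|$ and $t\in(0,1]$. By (\ref{centre}) with $u=c_{i+1}$, the mean of $\Delta(w^k-c_{i+1}^k,w^k-c_i^k)$ is at most $v_{i+1}^2-v_i^2$ for $i<L$. For $i\ge L$ both quantities vanish. So (\ref{convex}) gives
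\[
d_i^2\le2t^2v_{i+1}^2+\kappa(t)(v_{i+1}^2-v_i^2).
\]
Put $\chi_n=\sqrt{2t^2+\kappa(t)/M_n}\ge1/M_n$. Summing over $i\in I_n$, and using the Cauchy-Schwarz inequality and (\ref{scale}), we get
\[
\frac1{M_n}\sum_{i\in I_n}d_i\le\chi_nv_{L_{n+1}}\le2^{n+4}\chi_nQ .
\]
For $j\in I_n$ write $c_j=\sum_{j\le i<L_{n+1}}(c_i-c_{i+1})+c_{L_{n+1}}$. Apply (\ref{shift}) to the differences and (\ref{tail}) to the last term. Since $\sum_{i\ge0}2^{-i/2}\le4$,
\[
\frac1{M_n}\sum_{j\in I_n}|c_j-\mu_j|\le\frac8{M_n}\sum_{i\in I_n}d_i+\frac{3\cdot2^{n+8}Q}{M_n}\le2^{n+10}\chi_nQ .
\]
By (\ref{smooth}) and (\ref{scale}), for every $s\in(0,1]$,
\[
\sum_{j\in I_n}\alpha_j|J(w-c_j)-J(w-\mu_j)|\le\big(8s+512\,\kappa(s)\chi_n\big)Q .
\]
We minimize over $s$ and $t$ for each $n$, and then sum over $n$. Condition (a) yields
\begin{equation}\label{close}
|\xi-\hat\xi|\le\eta Q,\qquad\text{and hence}\qquad Q\le2\lambda|g| .
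\end{equation}

\emph{Step 3: nonexpansiveness.} Let $f=w-Tw$. For $j<L$, the accretivity of $I-T$ and (\ref{centre}) with $u=Tc_j$ give
\[
[f,J(w-c_j)]\ge[c_j-Tc_j,J(w-c_j)]\ge0 .
\]
For $z^*\in\Fix(T)$ we have $[f,J(w-z^*)]\ge0$. By (\ref{smooth}), $[f,Jw]\ge-|f|(\eta|w|+\kappa_0\|z^*\|)$. Taking the infimum of $\|z^*\|$ and using (\ref{top}), we obtain
\[
[f,\xi]\ge\beta[f,Jw]\ge-|f|(\eta Q+\kappa_0\beta D).
\]
Now take $u=Tw$ in the first inequality of (\ref{optimal}). With (\ref{close}), this gives
\[
[f,Jg]\le-\frac1\lambda[f,\hat\xi]\le|f|\Big(4\eta|g|+\frac{\kappa_0\beta D}{\lambda}\Big).
\]
If $|f-g|<|g|$, then $|f|\le2|g|$ and $[f,Jg]\ge|g|(|g|-|f-g|)$. Consequently
\[
|g|\le|f-g|+8\eta|g|+2\kappa_0\beta D/\lambda ,
\]
and this is trivially true if $|f-g|\ge|g|$. Since $f-g=(I-T)w-(I-T)Sw+e$, (\ref{step}) and (\ref{close}) give $|f-g|\le|e|+512\lambda|g|$. By (b),
\begin{equation}\label{dyadic}
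(1-\varepsilon)|g|\le|e|+2\kappa_0\beta D/\lambda .
\end{equation}
Also, by (\ref{top}) and (\ref{close}),
\begin{equation}\label{dyadic2}
|z-z^0|=|Sw|\le|w|\le2\lambda|g|/\beta=6\kappa_0|g|/r_N .
\end{equation}

For general $N$, continue the run with $e^k=0$ for $N\le k<2^L$. This does not change the earlier terms. Multiply (\ref{dyadic}) and (\ref{dyadic2}) by $(2^L/N)^{1/2}\le\sqrt2$. Since $2\sqrt2\le3$, assertions (i) and (ii) follow.

(iii) Clearly $r_N\to0$. If the moduli are of power type, then $\kappa(s)=O(s^{-b})$ for some $b>0$. Let $a=1/((b+1)(b+2))$. The choice $s=M^{-a}$, $t=s^{b+1}$ gives $\omega(M)=O(M^{-a})$. So (a) holds for $M_n=\lceil K_3(n+1)^{2/a}\rceil$ with $K_3$ large. If $L\in I_n$, then $\beta\le2^{-n}$ and $L\le(K_3+1)(n+1)^{1+2/a}$. This gives the bound with $\nu=a/(a+2)$.
\end{proof}

We now specialize to errors of the form (\ref{errors}).

\begin{theorem}\label{relative}
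In the setting of Theorem \ref{main}, assume (\ref{errors}) with $\sigma+\varepsilon<1$. Then the following hold.

\noindent\emph{(i)} For every $N$, an index $k<N$ minimizing $\|g^k\|$ satisfies
\[
\|g^k\|\le\frac{\delta+r_ND}{1-\sigma-\varepsilon},\qquad\|z^k-Tz^k\|\le(1+\sigma)\|g^k\|+\delta .
\]

\noindent\emph{(ii)} Let $\delta=0$ and $K=7\kappa_0/(1-\sigma-\varepsilon)$. If $k(N)<N$ minimizes $\|g^k\|^2/r_N^2+\|z^k-z^0\|^2$, then
\[
\|g^{k(N)}\|\le Kr_ND,\qquad\|z^{k(N)}-z^0\|\le KD,
\]
and every weak cluster point of $\{z^{k(N)}\}$ belongs to $\Fix(T)$.
\end{theorem}

\begin{proof}
By Minkowski's inequality, $|e|_N\le\sigma|g|_N+\delta$. Theorem \ref{main}(i) gives $(1-\sigma-\varepsilon)|g|_N\le\delta+r_ND$, which implies (i). If $\delta=0$, inserting this in Theorem \ref{main}(ii) gives $(1-\sigma-\varepsilon)|z-z^0|_N\le6\kappa_0D$. Hence $|g|_N^2/r_N^2+|z-z^0|_N^2\le K^2D^2$. The two bounds in (ii) follow, and Lemma \ref{demi} completes the proof.
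\end{proof}

\begin{remark}
For errors of size $\delta$ and $\sigma=0$, the best computed residual is asymptotically at most $\delta/(1-\varepsilon)$. The example $T=I$ shows that no method can guarantee less than $\delta$. The parameters depend neither on $\delta$ nor on $D$. With moduli of power type, the term $r_ND$ falls below $\gamma\in(0,D)$ after $\exp(O(\log^{1/\nu}(2D/\gamma)))$ evaluations. Theorem \ref{main}(i) also shows that $e^k\to0$, at any speed, implies $|z-Tz|_N\to0$.
\end{remark}

The next theorem upgrades (ii) to strong convergence. The selection rule is a finite injury argument, as in computability theory. It shows that convergence is possible and is not intended to be efficient.

\begin{theorem}\label{strong}
Let $X$ be uniformly convex and uniformly smooth, and let $\sigma\in[0,1)$. There is a deterministic procedure with the following property. If $T:C\to C$ is nonexpansive, $\Fix(T)\ne\varnothing$, and every evaluation satisfies (\ref{errors}) with $\delta=0$, then its outputs converge strongly to a fixed point of $T$. Each output requires finitely many evaluations.
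\end{theorem}

\begin{proof}
Fix $\varepsilon<1-\sigma$, parameters satisfying (a) and (b), and $K$ as in Theorem \ref{relative}. The procedure keeps an ordered list of points of $C$, initially a single point. From each listed point $y$ it runs a separate copy of (\ref{algorithm}).

At stage $n$, advance every copy until it has made $n$ evaluations. Say that $y$ \emph{passes test $i$} if, for every $N\le n$, its copy has an index $k<N$ with
\[
\|g^k\|\le Kr_N2^{-i}\quad\text{and}\quad\|z^k-y\|\le K2^{-i}.
\]
Let $y_{n,0}$ be the first listed point that passes test $0$. For $i=1,\dots,n$, let $y_{n,i}$ be the first listed point that passes test $i$ and lies within $(2K+1)2^{-i}$ of $y_{n,i-1}$. Stop as soon as no such point exists. Output the last point found, or the initial point if none was found, and call it $x^n$. Then append to the list all averages of at most $n$ iterates computed so far, with repetitions allowed.

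Let $P$ be the closure of the set of all points ever listed. By Mazur's theorem, $P$ contains every weak limit of computed iterates. A point that fails a test fails it at all later stages. By Theorem \ref{relative}(ii), a point within $2^{-i}$ of $\Fix(T)$ always passes test $i$. Conversely, if $y$ always passes test $i$, then reflexivity and Lemma \ref{demi} give a point of $P\cap\Fix(T)$ within $K2^{-i}$ of $y$.

We show by induction on $i$ that $y_{n,i}$ is eventually defined and equal to some $y_i$. The first copy shows that $P\cap\Fix(T)\ne\varnothing$, so some listed point always passes test $0$. If $y_{i-1}$ exists, there is $p\in P\cap\Fix(T)$ within $2K2^{-i}$ of it. A listed point within $2^{-i}$ of $p$ then always passes test $i$ and satisfies the distance condition. In both cases, only finitely many points precede this permanent candidate, and each of them can be eliminated only once. So $y_{n,i}$ stabilizes.

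Since $\|y_i-y_{i-1}\|\le(2K+1)2^{-i}$ and $\dist(y_i,\Fix(T))\le K2^{-i}$, the $y_i$ converge to a fixed point. For each $i$ we have $\|x^n-y_i\|\le(2K+1)2^{-i}$ for all large $n$. Hence $\{x^n\}$ has the same limit.
\end{proof}

We now drop the assumptions on the norm. One cannot simply renorm $X$ and apply Theorem \ref{main}, since $T$ would cease to be nonexpansive. Instead we learn the centres online, and use the auxiliary norm only inside the learning rule. By a \emph{method} we mean a deterministic rule that chooses $z^k\in C$ from the values $Tz^i+e^i$, $i<k$.

\begin{theorem}\label{characterization}
For a real Banach space $X$ the following are equivalent.

\noindent\emph{(i)} $X$ is superreflexive.

\noindent\emph{(ii)} For every $\varepsilon\in(0,1)$ there is $N$ such that, for every nonempty bounded closed convex $C\subseteq X$, some method guarantees
\begin{equation}\label{mean}
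\frac1N\sum_{k=0}^{N-1}\|g^k\|\le\frac1N\sum_{k=0}^{N-1}\|e^k\|+\varepsilon\diam C
\end{equation}
for all nonexpansive $T:C\to C$ and all errors.

\noindent\emph{(iii)} Statement (ii) holds for the closed unit ball $C$.

\noindent In this case one can take $\log N=O(\varepsilon^{-1}\log^2(2/\varepsilon))$, with a constant depending only on $X$. Under (\ref{errors}), the method in (ii) achieves
\[
\min_{k<N}\|g^k\|\le\frac{\delta+\varepsilon\diam C}{1-\sigma}.
\]
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By scaling, assume $\diam C=1$. Put $\theta=\varepsilon/4$. Let $L$ be the least integer with $(1+\theta)^{-L}\le\theta$, and let $\gamma_j=(1+\theta)^{j-L}$ for $0\le j\le L$. Let $n$ be the least positive integer with $K_Xn^{-1/q}\le\theta/L$, where $K_X$ and $q$ come from Lemma \ref{online}. Then $N=n^L$ has the stated size.

Consider the tree of words $v$ of length $|v|\le L$ in the letters $1,\dots,n$. The children of $v$ are $v1,\dots,vn$. We visit the nodes depth first and give each a label $a_v\in C$, starting from an arbitrary $a_\varnothing$. The labels of the $N$ leaves, in order, are the points $z^0,\dots,z^{N-1}$ at which $T$ is evaluated.

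Once the subtree of $v$ has been visited, we define a function $V_v$ on $C$. At a leaf with computed residual $g_v$, choose $\ell_v\in X^*$ with $\|\ell_v\|\le1$ and $\langle g_v,\ell_v\rangle=\|g_v\|$, and set $V_v(a)=\langle a,\ell_v\rangle$. For $|v|=j<L$ set
\begin{equation}\label{value}
V_v(a)=\inf_{b\in C}\Big\{\gamma_j\|a-b\|+\frac1n\sum_{t=1}^nV_{vt}(b)\Big\}.
\end{equation}
All these functions are convex and $1$-Lipschitz. We choose the labels $a_{v1},\dots,a_{vn}$ by the rule of Lemma \ref{online}, applied to
\[
h_t(b)=\gamma_j\|a_v-b\|+V_{vt}(b).
\]
This defines a method, because $h_1,\dots,h_{t-1}$ are known when $vt$ is reached. The lemma gives
\begin{equation}\label{node}
\frac1n\sum_{t=1}^n\big(\gamma_j\|a_v-a_{vt}\|+V_{vt}(a_{vt})\big)\le V_v(a_v)+\theta/L .
\end{equation}

For any labelling $b$ of the tree by points of $C$, define its weighted length and its linear cost by
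\[
E(b)=\sum_{j<L}\gamma_j\avg_{|v|=j,\ 1\le t\le n}\|b_v-b_{vt}\|,\qquad\Lambda(b)=\avg_{|v|=L}\langle b_v,\ell_v\rangle,
\]
where $\avg$ denotes the arithmetic mean. Averaging (\ref{node}) over $|v|=j$ and summing over $j$, we obtain
\[
\Lambda(a)+E(a)\le V_\varnothing(a_\varnothing)+\theta .
\]
To bound the right side, insert $b_v$ in the infimum (\ref{value}) at each node, working down from the root. At the leaves use $V_v(x)\le\gamma_L\|x-b_v\|+\langle b_v,\ell_v\rangle$, which holds since $\gamma_L=1$. An edge between depths $j$ and $j+1$ then receives the weight $\gamma_{j+1}=(1+\theta)\gamma_j$. Therefore, for every labelling $b$,
\begin{equation}\label{compare}
\Lambda(a)+E(a)\le\Lambda(b)+(1+\theta)E(b)+\gamma_0\|a_\varnothing-b_\varnothing\|+\theta .
\end{equation}
The constant labelling $b_v=a_\varnothing$ gives $E(a)\le1+\theta\le2$. Now take $b_v=Ta_v$, which is used only in the analysis. Nonexpansiveness gives $E(b)\le E(a)$, so (\ref{compare}) yields
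\[
\avg_{|v|=L}\langle a_v-Ta_v,\ell_v\rangle\le\theta E(a)+2\theta\le\varepsilon .
\]
At each leaf, $\langle a_v-Ta_v,\ell_v\rangle=\langle g_v+e_v,\ell_v\rangle\ge\|g_v\|-\|e_v\|$. This proves (\ref{mean}). The last assertion of the theorem follows by inserting (\ref{errors}).

(ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i). Suppose that $X$ is not superreflexive. Fix $N$ and a method on the unit ball. Take $\vartheta$, $p_0$ and $d_k$ from Lemma \ref{super}(ii), and let $Z$ be the finite-dimensional span of these vectors. The norm of $Z$ is differentiable on a dense set. For each $d_k$, choose a point of differentiability $u_k\in Z$ with $\|u_k-d_k\|\le\vartheta/4$. Extend the derivative at $u_k$ to a functional $\ell_k\in X^*$ of norm one. Both $u_k$ and $\ell_k$ depend only on $s_0,\dots,s_{k-1}$, and
\[
\langle d_k,\ell_k\rangle\ge\|d_k\|-2\|u_k-d_k\|\ge\vartheta/2 .
\]
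By differentiability there is $R>0$ such that, for each of the finitely many $u_k$,
\[
\|Ru_k-x\|\le R\|u_k\|-\langle x,\ell_k\rangle+\vartheta/4\qquad(x\in Z,\ \|x\|\le1).
\]

Draw independent uniform signs $s_k$. Let $T$ be the constant map with value $p=p_0+\sum_ks_kd_k$, and let $e^k=Rs_ku_k-p$. The $k$-th evaluation returns $Rs_ku_k$, so $z^k$ depends only on $s_0,\dots,s_{k-1}$. We have
\[
\|g^k\|\ge R\|u_k\|-s_k\langle z^k,\ell_k\rangle,\qquad\|e^k\|\le R\|u_k\|-s_k\langle p,\ell_k\rangle+\vartheta/4 .
\]
Moreover $\mathbb E\,s_k\langle z^k,\ell_k\rangle=0$ and $\mathbb E\,s_k\langle p,\ell_k\rangle=\mathbb E\langle d_k,\ell_k\rangle\ge\vartheta/2$. Hence $\mathbb E(\|g^k\|-\|e^k\|)\ge\vartheta/4$ for every $k$. If $\varepsilon<\vartheta/8$, then (\ref{mean}) fails for some choice of signs. Since $\vartheta$ does not depend on $N$ or on the method, (iii) is false.
\end{proof}

\begin{remark}
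The last implication adapts the martingale lower bounds of online learning \cite{ST}, and it uses large errors. It shows that superreflexivity is necessary for (\ref{mean}). It does not say that every other space fails under the more restrictive condition (\ref{errors}).
\end{remark}

\begin{remark}
Our bounds concern the mean or the best iterate. They count evaluations of $T$ only, and the auxiliary convex problems, which do not involve $T$, are assumed to be solved exactly. Their dependence on $N$ is worse than in \cite{BCP,Yang}, so those methods are preferable when the errors are much smaller than the required accuracy. The gain here is that the accuracy can be of the same order as the errors.
\end{remark}

\section{Applications}

In this section $C=X$ is uniformly convex and uniformly smooth. The parameters satisfy (a) and (b) of Theorem \ref{main}, and $\sigma+\varepsilon<1$.

We begin with the inclusion $0\in Ax$ and an inexact proximal point algorithm.

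\begin{theorem}\label{ppa}
Let $A$ be m-accretive with $\Omega=A^{-1}(0)\ne\varnothing$, and let $\rho>0$. Run (\ref{algorithm}) with $g^k=z^k-y^k$, where
\begin{equation}\label{criterion}
\|y^k-R_{\rho A}z^k\|\le\sigma\|y^k-z^k\|+\delta .
\end{equation}
Then the following hold.

\noindent\emph{(i)} $\min_{k<N}\|z^k-y^k\|\le(\delta+r_N\dist(z^0,\Omega))/(1-\sigma-\varepsilon)$.

\noindent\emph{(ii)} If $\delta=0$, the procedure of Theorem \ref{strong}, with evaluations satisfying (\ref{criterion}), converges strongly to a point of $\Omega$.
\end{theorem}

\begin{proof}
The operator $T=R_{\rho A}$ is nonexpansive and $\Fix(T)=\Omega$. Apply Theorems \ref{relative} and \ref{strong} with $e^k=y^k-Tz^k$.
\end{proof}

\begin{remark}
For $\delta=0$, (\ref{criterion}) is Rockafellar's criterion (B) \cite{Rockafellar}, with a constant in place of a summable sequence of tolerances. The hybrid method of Solodov and Svaiter \cite{SS} also allows a constant tolerance, but it needs an exact point of the graph of $A$ at each step. No such point is needed here.
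\end{remark}

Next we consider $0\in Ax+Bx$ and an inexact forward-backward algorithm.

\begin{theorem}
Let $A$ be m-accretive, and let $B:X\to X$ and $\rho>0$ be such that $I-\rho B$ is nonexpansive. Suppose that $\Omega=(A+B)^{-1}(0)\ne\varnothing$. Both conclusions of Theorem \ref{ppa} hold for evaluations
\[
y^k=R_{\rho A}\big(z^k-\rho(Bz^k+e^{1,k})\big)+e^{2,k}
\]
that satisfy $\rho\|e^{1,k}\|+\|e^{2,k}\|\le\sigma\|y^k-z^k\|+\delta$ in place of (\ref{criterion}).
\end{theorem}

\begin{proof}
The operator $T=R_{\rho A}(I-\rho B)$ is nonexpansive, $\Fix(T)=\Omega$, and $\|y^k-Tz^k\|\le\rho\|e^{1,k}\|+\|e^{2,k}\|$. Apply Theorems \ref{relative} and \ref{strong}.
\end{proof}

Finally, for the equation $Bx=0$, Lipschitz continuity and accretivity suffice.

\begin{theorem}
Let $B:X\to X$ be accretive and $L_B$-Lipschitz, with $\Omega=B^{-1}(0)\ne\varnothing$. Suppose that $\|b^k-Bz^k\|\le\sigma\|b^k\|+\delta$, and run (\ref{algorithm}) with $g^k=2b^k/L_B$. Then
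\[
\min_{k<N}\|b^k\|\le\frac{\delta+\frac12L_Br_N\dist(z^0,\Omega)}{1-\sigma-\varepsilon}.
\]
\end{theorem}

\begin{proof}
The proof of Theorem \ref{main} uses nonexpansiveness only through the facts that $I-T$ is accretive and $2$-Lipschitz. Both hold for $T=I-2B/L_B$. Now argue as in Theorem \ref{relative}(i), with $2\delta/L_B$ in place of $\delta$.
\end{proof}

\section{Conclusions}

In a superreflexive space, the accumulation of evaluation errors is a defect of particular iterations and can be removed by using enough memory. In the exact form (\ref{mean}), this property characterizes superreflexivity. In uniformly convex and uniformly smooth spaces, algorithm (\ref{algorithm}) needs neither summable errors nor bounded iterates, and it tolerates every relative error less than one. We do not claim that the rates are optimal. In particular, we do not know whether a polynomial rate is possible under (\ref{errors}) in $L^p$ for $p\ne2$.

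\end{document}
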